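# How Many Range Space Steps Does a Null Space Algorithm Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A null space step needs only derivatives, while a range space step needs the value of the constraints. We determine the worst-case trade-off between the two for nonconvex equality constrained problems of unrestricted dimension. We assume uniformly regular constraints, Lipschitz derivatives up to order $p$, and a feasible starting point. For $p=1$, a deterministic method that evaluates the constraints at most $R$ times needs $\Theta(\varepsilon^{-2}+\varepsilon^{-3}/(R+1))$ derivative evaluations to find an $\varepsilon$-KKT point. In contrast, a simple randomized method finds one with high probability by $O(\varepsilon^{-2})$ null steps and no range space step. We prove matching upper and lower bounds for every $p$, for both kinds of method. The lower bounds use $O(\log(1/\varepsilon))$ constraints, and we show that the deterministic one fails for a single constraint.

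## 1 Introduction

We consider the problem

$$\min f(x) \tag{1.1}$$

subject to

$$c(x)=0, \tag{1.2}$$

where $f:\Re^n\to\Re$ and $c:\Re^n\to\Re^m$ are smooth and need not be convex. Write $g=\nabla f$ and $A=(\nabla c_1,\ldots,\nabla c_m)$, and let $P(x)$ be the orthogonal projector onto the null space of $A(x)^T$. We call $x$ an *$\varepsilon$-solution* if

$$\|c(x)\|\le\varepsilon,\qquad \|P(x)g(x)\|\le\varepsilon. \tag{1.3}$$

Null space algorithms combine two kinds of step. A null step reduces $f$ while keeping $c$ nearly constant. A range space step

$$v=-(A(x)^T)^+c(x) \tag{1.4}$$

is Newton's correction towards the feasible set.

Yuan (2001) pointed out that the Newton correction converges much faster than the iteration in the null space, and proposed taking null steps more often. He analysed the local convergence of a method with two null steps per range space step, and left its globalization open. His proposal raises a basic question: how rare can range space steps be before the algorithm slows down?

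The question can be made precise because a null step does not use the value $c(x)$. Fix an integer $p\ge1$. An *evaluation* at $x$ returns $f(x)$ and the derivatives of $f$ and $c$ of orders $1,\ldots,p$. A *range evaluation* also returns $c(x)$. A method is given a feasible point and makes at most $N$ evaluations at adaptively chosen points, of which at most $R$ are range evaluations. Its other computations are unrestricted.

Let $N_{\rm det}(\varepsilon,R)$ be the least $N$ with which a deterministic method finds an $\varepsilon$-solution of every problem satisfying Assumption 2.3, whatever $n$ and $m$ are. That assumption requires, near the feasible set, a Lipschitz objective, Lipschitz derivatives up to order $p$, uniformly independent constraint gradients, and a bound $\Delta$ on the possible decrease of $f$. Define $N_{\rm ran}(\varepsilon,R)$ likewise for randomized methods that succeed on each problem with probability at least $2/3$.

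**Theorem 1.1** *Fix $p\ge1$ and $\Delta>0$. For all sufficiently small $\varepsilon$ and all integers $R\ge0$,*

$$N_{\rm det}(\varepsilon,R)=\Theta\Big(\varepsilon^{-\frac{p+1}{p}}+\big[\varepsilon^{p+2}(R+1)\big]^{-\frac1p}\Big), \tag{1.5}$$

$$N_{\rm ran}(\varepsilon,R)=\Theta\Big(\varepsilon^{-\frac{p+1}{p}}+\big[\varepsilon^{2p+4}(R+1)\big]^{-\frac1{2p+1}}\Big), \tag{1.6}$$

*with constants depending only on $p$ and $\Delta$. The lower bounds hold for every $m\ge1000\log(1/\varepsilon)$ and a suitable $n$. They remain true if each range evaluation reveals $c$ on the whole unit ball around the evaluation point.*

| | $N$ for $p=1$ | $N$ for $p=2$ | Least order of $R+1$ giving $N=O(\varepsilon^{-(p+1)/p})$ |
|---|---|---|---|
| Deterministic | $\varepsilon^{-2}+\varepsilon^{-3}(R+1)^{-1}$ | $\varepsilon^{-3/2}+\varepsilon^{-2}(R+1)^{-1/2}$ | $\varepsilon^{-1}$ |
| Randomized | $\varepsilon^{-2}$ | $\varepsilon^{-3/2}+\varepsilon^{-8/5}(R+1)^{-1/5}$ | $\varepsilon^{-(p-1)/p}$ |

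Table 1. Consequences of Theorem 1.1

Thus a deterministic first order method can take about $1/\varepsilon$ null steps per range space step without losing its optimal complexity, and no more. Exact restoration of nearby points does not improve this ratio. With randomization, the number of range space steps falls from order $1/\varepsilon$ to zero. The saving matters most when $c$ costs more than its derivatives, as when $c$ is an integral of a known field.

Several methods already skip range space steps when the iterate is nearly feasible; see Bielschowsky and Gomes (2008), Gould and Toint (2010) and Bellavia et al. (2026). They evaluate $c$ at every iteration to make this decision. Mahdavi et al. (2012) replace all but one projection by evaluations of the constraint function, and Deng et al. (2026) give one-projection methods for nonconvex objectives. Bounds of order $\varepsilon^{-2}$ and $\varepsilon^{-3/2}$ for SQP-type methods are given by Curtis, O'Neill and Robinson (2024) and Dimou and O'Neill (2026), again with $c$ evaluated at every iteration. We know of no earlier trade-off of the form (1.5) or (1.6).

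The first term in both formulas is the known complexity of unconstrained optimization (Birgin et al. (2017), Carmon et al. (2020)). Our randomized upper bounds use the classical fact that random sampling gains half an order in quadrature and in initial value problems; see Bakhvalov (1959), Heinrich and Milla (2008) and the randomized midpoint method of Shen and Lee (2019). Our example uses a chain of hidden directions, as in Carmon et al. (2020), and a cut-off like that of Arjevani et al. (2023).

Lower bounds for quadrature alone do not give Theorem 1.1, because a method could ignore the drift in $c$ and remove it at the end. The example rules this out by making the drift in one stage determine the descent direction of the next.

Section 2 gives the algorithms and the upper bounds. Section 3 gives the example and the lower bounds, and treats the case of one constraint.

## 2 The Algorithms and Their Convergence

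The first algorithm computes a null step and projects it again at a trial point. A second projection also occurs in Yuan's method. Here the trial point is random.

**Algorithm 2.1** Given $x_0$, $\varepsilon$ and a step length $\delta$, do the following for $k=0,1,\ldots$. Stop if $\|P(x_k)g(x_k)\|\le\varepsilon$. Otherwise draw $\tau_k$ uniformly from $[0,1]$ and set

$$h_k=-\delta\frac{P(x_k)g(x_k)}{\|P(x_k)g(x_k)\|},\qquad \bar x_k=x_k+\tau_kh_k,\qquad x_{k+1}=x_k+P(\bar x_k)h_k. \tag{2.1}$$

For general $p$, let $T_f(d)$ and $T_c(d)$ be the Taylor polynomials of degree $p$ of $f$ and $c$ at the current point $x$, *without their constant terms*. Let $\hat A(d)$ be the matrix whose columns are the gradients of the components of $T_c$. We take a global solution $d$ of

$$\min\ T_f(d)+\frac\varepsilon2\|d\|\quad\text{subject to}\quad T_c(d)=0,\quad\|d\|\le\delta. \tag{2.2}$$

For $p=1$ this is a step in the null space. For $p\ge2$ it follows the level set of the model of $c$.

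If $\|d\|=\delta$, the deterministic version moves to $x_+=x+d$. The randomized version draws $\tau$ uniformly from $[0,1]$ and sets

$$\xi=[A(x+\tau d)-\hat A(\tau d)]^Td,\qquad x_+=x+d-(A(x+d)^T)^+\xi. \tag{2.3}$$

Neither version uses a value of $c$.

**Algorithm 2.2** Given $\varepsilon,\delta,K,R$, set $x=x_0$ and carry out phases $j=0,\ldots,R$ as follows.

1. Repeat at most $K$ times: solve (2.2); if $\|d\|<\delta$, call the phase *short* and go to Step 2; otherwise replace $x$ by $x_+$.
2. If $j=R$, return $x+d$ if the phase is short, and $x$ otherwise.
3. Evaluate $c(x)$. If the phase is short and $\|c(x)\|\le3\varepsilon/4$, return $x+d$. Otherwise replace $x$ by $x+v$, where $v$ is given by (1.4).

We use Euclidean norms and the induced norms of multilinear maps.

**Assumption 2.3** *The functions $f$ and $c$ are $p$ times differentiable, and $c(x_0)=0$. On the closed unit ball around every point $x$ with $\|c(x)\|\le1$:*

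*(a) the smallest singular value of $A$ is at least $1$;*

*(b) $f,Df,\ldots,D^pf$ and $Dc,\ldots,D^pc$ are Lipschitz with constant $1$;*

*(c) $f\ge f(x_0)-\Delta$.*

Any other positive constants can be reduced to $1$ by scaling $x$, $f$ and $c$.

**Theorem 2.4** *Let Assumption 2.3 hold with $p=1$. Let $\varepsilon\le1$ and $\delta=\theta\varepsilon$, where $0<\theta\le\min\{1/3,(8\Delta)^{-1/2}\}$. With probability at least $1-2\exp(-1/(4\Delta\theta^3))$, all iterates of Algorithm 2.1 satisfy $\|c(x_k)\|\le\varepsilon$, and the algorithm stops at an $\varepsilon$-solution after at most $2\Delta/(\theta\varepsilon^2)$ steps.*

**Proof** Let $k^*$ be the first index at which the algorithm stops or $\|c(x_k)\|>\varepsilon$. For $k<k^*$ put $d_k=P(\bar x_k)h_k$. Then $\|d_k\|\le\delta$, and

$$\|d_k-h_k\|\le\|A(\bar x_k)^Th_k\|=\|[A(\bar x_k)-A(x_k)]^Th_k\|\le\delta^2. \tag{2.4}$$

Since $\|g\|\le1$, it follows that

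$$f(x_{k+1})-f(x_k)\le-\varepsilon\delta+\tfrac32\delta^2\le-\tfrac12\varepsilon\delta .$$

Hence $k^*\le2\Delta/(\varepsilon\delta)$.

The segment from $x_k+h_k$ to $x_k+d_k$ lies within $2\delta$ of $\bar x_k$, and $A(\bar x_k)^Td_k=0$. By (2.4),

$$c(x_{k+1})-c(x_k)=u_k+\zeta_k,\qquad\|\zeta_k\|\le2\delta^3,$$

where

$$u_k=\int_0^1[A(x_k+sh_k)-A(x_k+\tau_kh_k)]^Th_k\,ds.$$

The norms of the $\zeta_k$ add up to at most $4\Delta\theta^2\varepsilon\le\varepsilon/2$. Given the past, $u_k$ has mean zero, and $\|u_k\|\le\delta^2/2$.

We use Theorem 3.5 of Pinelis (1994). It states that a Hilbert space martingale starting at zero, with increments bounded by constants $b_k$, ever reaches norm $r$ with probability at most $2\exp(-r^2/(2\sum b_k^2))$. Apply it to the sums of the $u_k$ stopped at $k^*$, with $r=\varepsilon/2$ and $\sum b_k^2\le\Delta\theta^3\varepsilon^2/2$. With the stated probability $\|c(x_{k^*})\|\le\varepsilon$, so the algorithm stops at $k^*$. **QED**

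Tighter feasibility is cheap. If $\varepsilon\le1/2$, then $i$ steps (1.4) from an $\varepsilon$-solution give $\|c\|\le\varepsilon^{2^i}$. They move the point by at most $2\varepsilon$. The least squares multiplier has norm at most $1$, so $\|Pg\|$ stays below $5\varepsilon$.

To analyse Algorithm 2.2 we use the merit function $\phi=f+2\|c\|$.

**Lemma 2.5** *Let Assumption 2.3 hold, and let $\|c(x)\|\le1$, $\varepsilon\le1/4$ and $\delta\le\varepsilon^{1/p}/24$.*

*(i) The solution of (2.2) satisfies $\|c(x+d)-c(x)\|\le\delta^{p+1}/2$.*

*(ii) If $\|d\|<\delta$, then $\|P(x+d)g(x+d)\|\le\varepsilon$.*

*(iii) If $\|d\|=\delta$, then $\phi(x_+)\le\phi(x)-\varepsilon\delta/4$ in both versions. In the randomized version,*

$$c(x_+)-c(x)=(E\xi-\xi)+\zeta,\qquad\|\xi\|\le\delta^{p+1},\quad\|\zeta\|\le\tfrac12\delta^{2p+2}. \tag{2.5}$$

*(iv) The range space step satisfies $\|c(x+v)\|\le\|c(x)\|^2/2$ and $\phi(x+v)\le\phi(x)$.*

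**Proof** On the ball of radius $\delta$, the Taylor remainders are at most $\delta^{p+1}/2$ for the functions and at most $\delta^p$ for their first derivatives. This gives (i).

Suppose $\|d\|<\delta$. The smallest singular value of $\hat A(d)$ is at least $1-\delta^p$, so $T_c=0$ defines a manifold near $d$. By optimality, the derivative of $T_f$ along every unit tangent vector is at least $-\varepsilon/2$. The least squares multiplier $\lambda$ of the model therefore satisfies

$$\|\nabla T_f(d)-\hat A(d)\lambda\|\le\frac\varepsilon2,\qquad\|\lambda\|\le\frac{1+\delta^p}{1-\delta^p}\le2.$$

Thus $\|g(x+d)-A(x+d)\lambda\|\le\varepsilon/2+3\delta^p\le\varepsilon$, which proves (ii).

Suppose $\|d\|=\delta$. Comparison with the zero step gives $T_f(d)\le-\varepsilon\delta/2$. Integrating (2.3) over $\tau$ gives $E\xi=c(x+d)-c(x)$. The correction in (2.3) has length at most $\|\xi\|\le\delta^{p+1}$, and (2.5) follows. In both versions

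$$f(x_+)-f(x)\le-\tfrac12\varepsilon\delta+\tfrac32\delta^{p+1},\qquad\|c(x_+)-c(x)\|\le2\delta^{p+1}. \tag{2.6}$$

As $\delta^p\le\varepsilon/24$, this proves (iii).

Finally, $\|v\|\le\|c(x)\|$ and $c(x)+A(x)^Tv=0$. These give the first claim of (iv), and show that $\phi$ changes by at most $\|c\|+\|c\|^2-2\|c\|\le0$. **QED**

From now on put $\gamma=1$ in the deterministic case and $\gamma=1/2$ in the randomized case. The second terms of (1.5) and (1.6) are then both

$$B=\big[\varepsilon^{p+2}(R+1)^\gamma\big]^{-1/(p+1-\gamma)}. \tag{2.7}$$

If $R+1\ge1/\varepsilon$, then $B\le\varepsilon^{-(p+1)/p}$. It is therefore enough to prove the upper bounds for $R\le1/\varepsilon$.

**Theorem 2.6** *Let Assumption 2.3 hold, with $\varepsilon\le1/4$ and $R\le1/\varepsilon$. Set*

$$\delta=\frac{\min\{\varepsilon^{1/p},\,1/(\varepsilon B)\}}{24\,(1+(8\Delta)^\gamma)},\qquad K=1+\Big\lfloor\frac{8\Delta}{\varepsilon\delta(R+1)}\Big\rfloor .$$

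*Then Algorithm 2.2 makes $O(\varepsilon^{-(p+1)/p}+B)$ evaluations, at most $R$ of which are range evaluations. The deterministic version returns an $\varepsilon$-solution. The randomized version does so with probability at least $21/25$.*

**Proof** There are at most $(R+1)(3K+1)=O(1/(\varepsilon\delta))$ evaluations, which is the stated order. Since $(\varepsilon B)^{-(p+1-\gamma)}=\varepsilon^{1+\gamma}(R+1)^\gamma$, we have

$$K^\gamma\delta^{p+1}\le\delta^{p+1}+\Big(\frac{8\Delta}{\varepsilon(R+1)}\Big)^\gamma\delta^{p+1-\gamma}\le\frac\varepsilon{20}. \tag{2.8}$$

Call a phase *full* if it is not short, and *bad* if it is short and ends with $\|c(x)\|>3\varepsilon/4$. By Lemma 2.5 (i) and (ii), a short phase that is not bad returns an $\varepsilon$-solution.

While the iterates satisfy $\|c\|\le1$, parts (iii) and (iv) allow at most $4\Delta/(\varepsilon\delta)$ moves in Step 1. Hence fewer than $(R+1)/2$ phases are full. A run with $\|c\|\le1$ throughout can therefore fail only if more than $(R+1)/2$ phases are bad.

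In the deterministic version, a phase that starts with $\|c\|\le\varepsilon/4$ keeps $\|c\|\le\varepsilon/4+K\delta^{p+1}/2\le3\varepsilon/4$. The range space step then restores $\|c\|\le\varepsilon/4$. So no phase is bad.

In the randomized version, let $U$ be the running sum of the terms $E\xi-\xi$ in the current phase. For the analysis, freeze the process as soon as $\|U\|>\sqrt\varepsilon/4$. The terms $\zeta$ of one phase contribute at most $K\delta^{2p+2}/2\le\varepsilon/4$. By induction, until the process freezes, every phase starts with $\|c\|\le\varepsilon/4$ and satisfies

$$\|c\|\le\varepsilon/2+\|U\|\le\sqrt\varepsilon/2,$$

because the next range space step then gives $\|c\|\le\varepsilon/8$.

Given the history at the start of a phase, Doob's inequality and (2.8) yield

$$\Pr\{\max\|U\|>r\}\le\frac{K\delta^{2p+2}}{r^2}\le\frac{\varepsilon^2}{400r^2}.$$

Taking $r=\sqrt\varepsilon/4$ shows that the process freezes with probability at most $(R+1)\varepsilon/25\le2/25$. Taking $r=\varepsilon/4$ shows that each phase is bad with probability at most $1/25$. By Markov's inequality, more than $(R+1)/2$ phases are bad with probability at most $2/25$. **QED**

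## 3 An Example

The example consists of long gentle slopes, to be descended in turn. Along the $j$-th slope the feasible set is displaced by many tiny increments. Their sum gives the direction of the next slope. A derivative evaluation reveals one increment, whereas a value of $c$ can reveal the sum.

In this section $C$ denotes constants that depend only on $p$ and $\Delta$, and $\mu=2000$. Fix a nondecreasing $C^\infty$ function $\Psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. For $w\in\Re^m$ let

$$r(w)=\sqrt{1+\|w\|^2},\qquad\rho(w)=w/r(w).$$

The data are positive integers $J,M$, numbers $\eta,\delta\in(0,1]$, a unit vector $e_1\in\Re^m$, and vectors $z_{j,i}\in\Re^m$ for $1\le j\le J$ and $1\le i\le M$. Put

$$\ell=M\delta,\qquad b_j=\delta^{p+1}\sum_{i=1}^Mz_{j,i},\qquad e_{j+1}=b_j/\|b_j\|.$$

For a small constant $c_0\in(0,1]$, we require

$$\ell\ge3,\qquad\eta J\ell\le1,\qquad\delta^p\le c_0\eta, \tag{3.1}$$

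$$\|z_{j,i}\|\le1,\qquad\|b_j\|\ge2\mu\eta. \tag{3.2}$$

The variables are $x=(w_1,\ldots,w_{J+1},y)$, with every block in $\Re^m$, and $x_0=0$. Define

$$t_j=e_j^Tw_j-\tfrac12r(w_j),\qquad S(t)=4\int_0^t\Psi(s)\Big[1-\Psi\Big(\frac s{4\ell}\Big)\Big]ds,$$

and, for $j\le J$,

$$\Gamma_j=1-\Psi\Big(\sum_{k>j}\Psi(t_k/\ell)^2\Big),\qquad\omega_j=\Gamma_j\Psi\Big(\frac{t_j}{2\ell}\Big),$$

$$Y_j(t)=\delta^{p+1}\sum_{i=1}^M\Psi\Big(\frac{t-\ell}\delta-i+1\Big)z_{j,i}.$$

These functions have the following properties.

- $S=0$ on $(-\infty,1/2]$ and $S'=4$ on $[1,2\ell]$. Also $S'\ge0$ and $S\le16\ell$.
- $\Gamma_j=1$ if $t_k\le\ell/2$ for all $k>j$, and $\Gamma_j=0$ if $t_k\ge\ell$ for some $k>j$.
- $Y_j=0$ on $(-\infty,\ell]$ and $Y_j=b_j$ on $[2\ell,\infty)$. Its summands vary on disjoint intervals.

The problem is given by

$$f(x)=\eta\sum_{j=1}^{J+1}[r(w_j)-S(t_j)]-\mu\eta\,e_1^T\rho(w_1)-\sum_{j=1}^J\omega_j\,\rho(y)^T\rho(w_{j+1}), \tag{3.3}$$

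$$c(x)=y-Y(w),\qquad Y(w)=\sum_{j=1}^J\Gamma_jY_j(t_j). \tag{3.4}$$

Let $F(w)=f(w,Y(w))$ be the reduced objective function.

**Lemma 3.1** *Assume (3.1) and (3.2). After a scaling that depends only on $p$ and $\Delta$, the problem satisfies Assumption 2.3. Every $\varepsilon$-solution of the scaled problem corresponds to a point with $\|\nabla F(w)\|\le C_1\varepsilon$, where $C_1$ depends only on $p$ and $\Delta$.*

**Proof** We consider derivatives of orders $1,\ldots,p+1$. Those of $r$, $\rho$ and $S$ are bounded by $C$. The map $w\mapsto(t_1,\ldots,t_{J+1})$ acts blockwise, so its derivatives are bounded by $C$ too. For the same reason, $\sum_j[r(w_j)-S(t_j)]$ has gradient at most $C\sqrt J$ and higher derivatives at most $C$. Note that $\eta\sqrt J\le1$.

The function $H(s)=\sum_k\Psi(s_k)^2$ satisfies $\|\nabla H\|\le C\sqrt H$, and its higher derivatives are diagonal and bounded. The derivatives of $\Psi(H)$ vanish where $H\ge1$. Hence the derivatives of $\Gamma_j$ and $\omega_j$ are bounded by $C/\ell$. Moreover

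$$\|Y_j\|\le\ell\delta^p\le1,\qquad\|Y_j^{(i)}\|\le C\delta^{p+1-i}\quad(1\le i\le p+1).$$

The functions $\omega_j$ and $\Gamma_jY_j$ vanish with all their derivatives unless $t_j>\ell$ and $t_k<\ell$ for all $k>j$. At any point this holds for at most one $j$. Therefore

$$\|Y\|\le\ell\delta^p,\qquad\|DY\|\le C\delta^p, \tag{3.5}$$

and the derivatives of $f$ and $c$ are bounded by $C$ on the whole space.

We also have $c(0)=0$ and $f(0)-\inf f\le16\eta\ell(J+1)+\mu+1\le C$. Since $\partial c/\partial y=I$, the singular values of $A$ are at least $1$. For a large enough $C\ge1$, the functions $\min\{1,\Delta\}C^{-1}f(x/C)$ and $Cc(x/C)$ thus satisfy Assumption 2.3.

An $\varepsilon$-solution of the scaled problem gives a point $x=(w,y)$ with $\|y-Y(w)\|\le\varepsilon$ and $\|P(x)g(x)\|\le C\varepsilon$. The columns of $Z=\binom{I}{DY}$ span the null space of $A(x)^T$, and $\|Z\|\le C$. The last claim follows from

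$$\nabla F(w)=Z^TP(x)g(x)+Z^T[g(w,Y(w))-g(w,y)].$$

**QED**

We work below with the unscaled problem. A unit ball in the scaled variables lies inside a unit ball in the original ones.

**Lemma 3.2** *Assume (3.1) and (3.2), with $c_0$ sufficiently small. If $t_{J+1}\le2\ell$, then $\|\nabla F(w)\|\ge\eta/2$.*

**Proof** Put $q_1=\mu\eta e_1$ and $q_k=\omega_{k-1}\rho(Y)$ for $k\ge2$. Then

$$\nabla_{w_k}F=\eta\big[\rho(w_k)-S'(t_k)(e_k-\tfrac12\rho(w_k))\big]-D\rho(w_k)q_k+E_k, \tag{3.6}$$

where $E_k$ comes from differentiating the factors $\omega_j\rho(Y)$. At most one $j$ contributes, so (3.5) gives $\|E_k\|\le C(\|Y\|/\ell+\|DY\|)\le C\delta^p$. We choose $c_0$ so that this is at most $\eta/4$.

We claim that some index $k$ satisfies $q_k=\nu\eta e_k$ with $\nu\ge0$, and

$$\text{either}\quad1\le t_k\le2\ell,\qquad\text{or}\quad t_k<1\ \text{ and }\ \nu\ge\mu. \tag{3.7}$$

If some $t_k$ lies in $[\ell,2\ell]$, then $k=1$ or $\omega_{k-1}=0$, and this $k$ will do.

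Otherwise let $j$ be the last index with $t_j>2\ell$, or $j=0$ if there is none. Then $j\le J$, and $t_k<\ell$ for all $k>j$. Hence $q_k=0$ for $k>j+1$. Also $q_{j+1}$ is a nonnegative multiple of $e_{j+1}$, because $Y=\Gamma_jb_j$ when $j\ge1$. If $t_k\ge1$ for some $k>j$, we take that $k$. If not, $q_{j+1}$ equals $\mu\eta e_1$ or $\rho(b_j)$. Since $\|\rho(b_j)\|\ge\|b_j\|/2\ge\mu\eta$, we can take $k=j+1$. This proves the claim.

For this $k$ write $e=e_k$, $u=\rho(w_k)$, $\sigma=1/r(w_k)$ and $s=e^Tu$. Then $\|u\|^2=1-\sigma^2$ and $D\rho(w_k)=\sigma(I-uu^T)$. So (3.6) equals $\eta G+E_k$, where

$$G=(1+\tfrac12S')u-S'e-\nu\sigma(e-su).$$

It suffices to show that $\|G\|\ge3/4$. Since $1-s^2\ge\sigma^2$,

$$e^TG\le1-\tfrac12S'-\nu\sigma^3.$$

The right side is at most $-1$ in the first case of (3.7), and also in the second case if $\sigma\ge1/10$.

There remains the case $t_k<1$ and $\sigma<1/10$. Here $s=\frac12+\sigma t_k<0.6$ and $\|u\|^2>0.99$. If $s\ge0$, the component of $G$ orthogonal to $e$ has norm at least $\sqrt{\|u\|^2-s^2}>3/4$. If $s<0$, then

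$$u^TG=(1+\tfrac12S')\|u\|^2-S's-\nu\sigma^3s\ge\|u\|^2,$$

so $\|G\|\ge\|u\|>3/4$. **QED**

Call a point *$j$-blind* if $e_k^Tw_k\le\|w_k\|/2$ for all $k>j$.

**Lemma 3.3** *Let $\ell\ge3$, let $1\le j\le J$, and let $x$ be $j$-blind. Suppose $e_1$ and all $z_{k,i}$ with $k<j$ are known. Then an evaluation at $x$ that does not return $c$ depends on at most one further vector $z_{j,i}$, whose index is determined by $t_j$. The values of $c$ on the unit ball around $x$ depend on no further data except $z_{j,1},\ldots,z_{j,M}$.*

**Proof** For $k>j$ we have $t_k<0$ near $x$. So $S(t_k)$, $\omega_k$, $Y_k(t_k)$ and $\Psi(t_k/\ell)$ vanish there, and $\Gamma_j=1$. Thus $f$ is known near $x$, and $c$ is a known function minus $Y_j(t_j)$. At most one summand of $Y_j$ has a nonzero derivative at $t_j$.

Each $t_k$ is Lipschitz with constant $3/2$. Hence $t_k<\ell/2$ on the unit ball for $k>j$, and the same expression for $c$ holds on that ball. **QED**

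We also need standard Gaussian tail bounds. Let $m\ge1000\log(1/\varepsilon)$, let $\chi\in\Re^m$ be normal with mean zero and covariance $I/m$, and let $u$ be a unit vector. Each of the events

$$\|\chi\|>2,\qquad\|\chi\|<\tfrac12,\qquad u^T\chi>\tfrac18 \tag{3.8}$$

has probability at most $\exp(-m/128)\le\varepsilon^7$. In particular, for a uniformly distributed unit vector $e$ and any fixed $w$,

$$\Pr\{e^Tw>\|w\|/2\}\le2\varepsilon^7. \tag{3.9}$$

The next result, together with Theorem 2.6, proves Theorem 1.1.

**Theorem 3.4** *Let $\varepsilon$ be sufficiently small and let $m\ge1000\log(1/\varepsilon)$. Consider a method with at most $R$ range evaluations that finds an $\varepsilon$-solution of every problem with $m$ constraints satisfying Assumption 2.3, with probability at least $2/3$ if it is randomized. Then $N\ge(\varepsilon^{-(p+1)/p}+B)/C$, even if range evaluations reveal $c$ on unit balls.*

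**Proof** *The first term.* This is the bound of Carmon et al. (2020); we verify it for our class. Let $e_2,\ldots,e_{J+1}$ be independent uniform unit vectors. Let $F_0(w)$ be (3.3) with $\eta=1$ and with $\rho(y)$ replaced by $\mu e_{j+1}$ in the $j$-th term.

Take $\ell$ to be a large constant. The proof of Lemma 3.2 applies, with $q_k=\mu\omega_{k-1}e_k$ for $k\ge2$ and $\|E_k\|\le C/\ell\le1/4$. So $\|\nabla F_0\|\ge1/2$ when $t_{J+1}\le2\ell$. As in Lemma 3.1, $\|\nabla F_0\|\le C\sqrt J$, the higher derivatives are at most $C$, and $F_0(0)-\inf F_0\le CJ$.

Set

$$f=\beta h^{p+1}F_0(w/h),\qquad c=y,\qquad h^p=4\varepsilon/\beta,\qquad J=\lceil h^{-p-1}\rceil.$$

For a small constant $\beta$, Assumption 2.3 holds, and no $J$-blind point is an $\varepsilon$-solution. The answer at a $k$-blind point involves only $e_1,\ldots,e_{k+1}$.

Suppose $N<J$, and answer the $k$-th query as if it were $k$-blind. That query then depends only on $e_1,\ldots,e_k$ and the method's random choices. By (3.9), outside an event of probability at most $2J^2\varepsilon^7<1/2$, all answers are correct and the output is $J$-blind. Hence the method fails with probability at least $1/2$ on some problem. This shows that $N\ge J\ge\varepsilon^{-(p+1)/p}/C$.

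*Parameters for the second term.* We may now assume that $B\ge C_2\varepsilon^{-(p+1)/p}$ for a large constant $C_2$. By (2.7), this implies $R+1\le1/(C_2\varepsilon)$. Put

$$\eta=4C_1\varepsilon,\qquad J=2(R+1),\qquad M^*=(8\mu\eta^{p+2}J^{p+1})^{-1/(p+1-\gamma)}.$$

Then $JM^*$ is a constant multiple of $B$, and $M^*\ge256$ if $C_2$ is large. Let $M\ge M^*/2$ be the largest multiple of $256$ not exceeding $M^*$. Define $\delta$ by

$$\delta^{p+1}M^\gamma=8\mu\eta. \tag{3.10}$$

Since $\ell^{p+1}=8\mu\eta M^{p+1-\gamma}$, we get $1/(2\eta J)\le\ell\le1/(\eta J)$. Therefore

$$\ell\ge C_2/C,\qquad\delta\le\frac1{\eta JM}\le\frac{C\varepsilon^{1/p}}{C_2}.$$

So (3.1) holds for large $C_2$. We also have $J\le C/\varepsilon$ and $JM\le C\varepsilon^{-3}$. If (3.2) holds, Lemmas 3.1 and 3.2 show that no $J$-blind point is an $\varepsilon$-solution.

Suppose $N<JM/512$. Divide the run into stages $1,2,\ldots$, where a stage ends with its first range evaluation or with its $(M/256)$-th evaluation, whichever comes first. At most $R+256N/M<J$ stages are completed. The output is therefore produced in a stage $j\le J$, and we treat it as a last query of that stage.

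In stage $j$ we answer every query as if it were $j$-blind, using Lemma 3.3. We say that $z_{j,i}$ is *opened* when an answer first uses it. The remaining vectors of the stage are opened when it ends. It suffices to arrange that (3.2) holds and that every query of stage $j$ is indeed $j$-blind. Then all answers are correct and the method fails.

*Deterministic methods.* Give the value zero to each vector opened by an evaluation that does not return $c$.

When stage $j$ ends, choose a unit vector $e$ with $e^Tw_{j+1}\le\|w_{j+1}\|/2$ at every point queried so far. If the stage ends with a range evaluation, include its point and make this choice before answering. Such an $e$ exists by (3.9), since $2(N+1)\varepsilon^7<1$. Set all remaining $z_{j,i}$ equal to $e$. Then $e_{j+1}=e$, and (3.10) gives $\|b_j\|\ge\delta^{p+1}M/2\ge2\mu\eta$.

When the method stops, complete the unfinished stages in the same way, including the output point. The resulting problem has the required properties.

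*Randomized methods.* Let $z_{j,i}=\chi_{j,i}/2$, where the $\chi_{j,i}$ are independent copies of $\chi$. At any time, given the history, the unopened vectors remain independent copies of $\chi$. In particular, the vectors of one stage, listed in the order of opening, are independent copies of $\chi$.

By (3.8), the following statements all hold outside an event of probability at most $[2JM+(N+2)J]\varepsilon^7<1/2$.

1. $\|\chi_{j,i}\|\le2$ and $\|\sum_i\chi_{j,i}\|\ge\sqrt M/2$ for all indices.
2. For each stage and each $i\le M/256$, the sum of its first $i$ opened vectors $\chi_{j,\cdot}$ has norm at most $2\sqrt i\le\sqrt M/8$.
3. For each query in stage $j$ and each $k$ with $j\le k\le J$, the sum $V$ of those $\chi_{k,i}$ that are unopened when the query is made satisfies $w_{k+1}^TV\le\|w_{k+1}\|\sqrt M/8$.

Statement 1 and (3.10) give (3.2). For a query in stage $j$ and $j\le k\le J$, the three statements give

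$$w_{k+1}^T\sum_i\chi_{k,i}\le\frac{\sqrt M}4\|w_{k+1}\|\le\frac12\|w_{k+1}\|\,\Big\|\sum_i\chi_{k,i}\Big\|.$$

So the query is $j$-blind. With probability above $1/2$, the problem belongs to our class and the method fails. By averaging, the method fails with probability at least $1/2$ on some problem of the class.

In both cases we conclude that $N\ge JM/512\ge B/C$. **QED**

Some condition on $m$ is necessary in Theorem 3.4. With one constraint, the drift can be given a known sign, and bisection becomes possible.

**Theorem 3.5** *Let $m=1$ and $\varepsilon\le1/4$, and let Assumption 2.3 hold. A deterministic method finds an $\varepsilon$-solution with $O(\varepsilon^{-(p+1)/p})$ evaluations, of which $O(\log(1/\varepsilon))$ are range evaluations.*

**Proof** Put $\delta=\varepsilon^{1/p}/24$, $a(x)=A(x)/\|A(x)\|^2$ and $\psi=f-2c$. A step $s\,a(x)$ changes $f$ by at most $|s|$, and changes $c$ by $s$ with an error of at most $s^2/2$. At each iterate solve (2.2) and make one of two moves.

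- If $\|d\|=\delta$, move to $x+d-\delta^{p+1}a(x+d)$. The change in $c$ lies in $[-2\delta^{p+1},0]$. Give this move the weight $\varepsilon\delta$.
- If $\|d\|<\delta$, move to $x+\frac\varepsilon2a(x)$. The change in $c$ lies in $[3\varepsilon/8,5\varepsilon/8]$. Give this move the weight $\varepsilon$.

Each move changes $c$ by at most its weight and reduces $\psi$ by at least a quarter of its weight. For the first move, the reduction follows as in (2.6).

End a block of moves as soon as its total weight reaches $1/8$, and evaluate $c$. A block has weight at most $3/8$. If it starts with $c\in[-5/8,0]$, it therefore keeps $c\in[-1,3/8]$. If it ends with $c\le0$, take the step $v/2$ and begin a new block. This step restores $c\in[-5/8,0]$ and does not increase $\psi$.

Since $\psi\ge\psi(x_0)-\Delta-1$, there are at most $32(\Delta+1)$ blocks, each with at most $1/(\varepsilon\delta)$ moves. So some block ends with $c>0$. Bisection on its stored iterates finds consecutive points with $c(x)\le0<c(x_+)$, using $O(\log(1/\varepsilon))$ range evaluations. The move between them is of the second kind, so $|c(x)|\le5\varepsilon/8$. By Lemma 2.5 (i) and (ii), $x+d$ is an $\varepsilon$-solution. **QED**

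These results show how far Yuan's proposal can be taken in the worst case when the number of constraints is unrestricted. They count evaluations only, and do not account for the work of solving (2.2) when $p\ge2$. The exact trade-off for a fixed number of constraints remains open.
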